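# How Far Variance Normalization Can Go: Sharp Accuracy Limits on Nearly Orthogonal Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

GRPO's normalization has been explained as a step size adapted to reward variance, assuming that prompts have orthogonal features. We determine the final accuracy this principle can guarantee when orthogonality is only approximate. We study log-linear policies with exact gradients, one correct answer per prompt, positive margins, and a cross-prompt Gram operator within $\delta<1$ of the identity. All $n$ prompts can then be solved simultaneously. Nevertheless, with full batches, no variance-based step-size rule can guarantee accuracy above $1-\lfloor nf(\delta)\rfloor/n$, where $f(\delta)=(1-\sqrt{1-\delta^2})/2$. A nearly identical limit holds for bounded monotone rules under single-prompt sampling.

With a small constant step size, normalizing by the *entropy* of the reward attains this accuracy, regardless of the margins. GRPO does not. We compute its exact worst-case accuracy, which equals that of REINFORCE and tends to zero with the margin. Among monotone normalizers with regular tails, only those of the form $V(\log 1/V)^{1+o(1)}$, with $V$ the reward variance, can avoid this collapse.

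## 1 Introduction

Group Relative Policy Optimization (GRPO) [11] divides each prompt's policy gradient by the standard deviation of its reward. Ge, Yin, Liang and Zhang [3] showed that reward variance bounds the curvature of a prompt's objective, so this division acts as an adaptive step size. For orthogonal prompts, they derived a stationarity bound that improves on their bound for REINFORCE when the variances are small. They supported orthogonality by measuring pairwise cosine similarities.

How much can a step size based on variance achieve if the prompts are only *nearly* orthogonal? The obstacle is that variance does not distinguish success probability $p$ from $1-p$. Solved prompts keep being reinforced, and their small cross terms can push another prompt toward failure just as fast. That prompt then looks flat, exactly like a solved one. We quantify this effect and find the normalizer that minimizes it in the worst case.

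**Contributions.** All results concern the exact-gradient log-linear model of [3], with positive margins and orthogonality relaxed by a parameter $\delta$.

- We prove an accuracy limit for all full-batch variance-based rules, including history-dependent ones. We prove a nearly identical limit for bounded monotone rules under the sampling scheme of [3] (Theorem 1).
- We show that entropy normalization attains the full-batch limit for every $n$ and $\delta$, at any batch size and with a small constant step size (Theorem 2).
- Under the same step-size condition, we find the exact worst-case accuracy of GRPO and REINFORCE. The two values coincide (Theorem 3).
- We show that a monotone normalizer with a regular tail has no positive margin-free guarantee unless its tail matches that of the entropy (Theorem 4).

Earlier work, in particular the examples of permanently lost prompts in [4], is discussed in Appendix A.

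## 2 Preliminaries and problem setting

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and spectral norms. Logarithms are natural. For $\delta\in[0,1)$, let
$$c_\delta=\sqrt{1-\delta^2},\qquad f(\delta)=\frac{1-c_\delta}{2}.$$
Thus $f(\delta)(1-f(\delta))=\delta^2/4$.

**Problem setup.** There are $n$ prompts with $K\ge2$ answers each. On prompt $i$, the policy selects answer $j$ with probability proportional to $\exp(\mathbf x_{i,j}^\top\theta)$. Rewards are binary.

**Assumption 1** (Unique answer and margin). Each prompt has one correct answer $j^*(i)$. Put $u_{ij}=\mathbf x_{i,j^*(i)}-\mathbf x_{i,j}$ for $j\ne j^*(i)$. There are $0<\gamma\le D$ such that, for every $i$, every convex combination of the $u_{ij}$ has norm in $[\gamma,D]$.

**Assumption 2** ($\delta$-orthogonality). Let $E_i=\operatorname{span}_j\{u_{ij}\}$. There is $\delta\in[0,1)$ such that, for all $v_i\in E_i$,
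$$(1-\delta)\sum_i\|v_i\|^2\le\Big\|\sum_iv_i\Big\|^2\le(1+\delta)\sum_i\|v_i\|^2 .$$

The orthogonality assumption of [3] gives $\delta=0$. For any $\delta<1$, the projections of $\theta$ onto the $E_i$ can be prescribed independently, so accuracy arbitrarily close to one is achievable.

Let $J_i(\theta)$ be the success probability on prompt $i$, and let $J=\frac1n\sum_iJ_i$ be the *accuracy*. The reward variance is $V_i=J_i(1-J_i)$, and the logit is $\ell_i=\log(J_i/(1-J_i))$. A prompt is *solved* if $J_i(\theta_t)\to1$ and *lost* if $J_i(\theta_t)\to0$. An *instance* consists of the features and $\theta_0$.

**Update rules.** At each step, an independent uniform subset $B_t\subseteq[n]$ of size $b$ is drawn, and
$$\theta_{t+1}=\theta_t+\frac1b\sum_{i\in B_t}\eta_{t,i}\nabla J_i(\theta_t).\tag{1}$$
The setting of [3] is $b=1$. The step sizes $\eta_{t,i}\ge0$ are fixed before $B_t$ is drawn and may depend on the entire past.

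- A rule is *variance-based* if, at each step, $V_i=V_j$ implies $\eta_{t,i}=\eta_{t,j}$.
- A rule is *monotone with bound $M$* if $\eta_{t,i}V_i\le M$ and, at each step, $V_i\le V_j$ implies $\eta_{t,i}V_i\le\eta_{t,j}V_j$. A flatter prompt may then receive a larger step, but by no more than the ratio of the curvature bounds in [3].

A *normalizer* is a positive function $h$, used through $\eta_{t,i}=\eta/h(V_i)$. Its *weight* is
$$w(z)=\frac{V(z)}{h(V(z))},\qquad V(z)=\frac{e^z}{(1+e^z)^2}.$$
REINFORCE has $h=1$ and GRPO has $h=\sqrt V$. *Entropy normalization* has
$$h=H(p)=-p\log p-(1-p)\log(1-p),\qquad p=J_i.$$
This is a function of $V_i$ because $H(p)=H(1-p)$. All three rules are monotone with bound $\eta w(0)$.

## 3 Main theoretical results

Our guarantees hold from every initialization, for every batch size, and for every constant step size satisfying
$$0<\eta<\frac{2(1-\delta)}{(1+\delta)\,w(0)\,D^2}.\tag{2}$$
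If $X_{\max}$ is the largest spectral norm of a prompt's feature matrix, one can take $D^2=2X_{\max}^2$. Hence (2) includes the step sizes of [3], namely $1/X_{\max}^2$ for REINFORCE and $1/(2X_{\max}^2)$ for GRPO, whenever $\delta<3/5$. The negative results need no small-step condition and use only $K=2$ answers.

**A limit for variance-based step sizes.**

**Theorem 1** (Lower bound). Let $\delta\in(0,1)$.

(a) For every $n$, there is an instance satisfying Assumptions 1–2 with $\gamma=D=1$ and $\theta_0=0$ on which every variance-based rule with $b=n$ has
$$J(\theta_t)\le1-\frac{\lfloor nf(\delta)\rfloor}{n}\qquad\text{for all }t.$$

(b) Let $n>1/f(\delta)$, $M>0$ and $\varepsilon\in(0,1)$. There is an instance satisfying Assumptions 1–2 with $\gamma=D=1$ that has the following property. For every $b$ and every monotone rule with bound $M$, with probability at least $1-\varepsilon$, one fixed prompt has success probability at most $\varepsilon$ at all times.

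**A normalizer that attains the limit.**

**Theorem 2** (Entropy normalization). Under Assumptions 1–2 and (2), almost surely every prompt is solved or lost, $|\ell_i(\theta_t)|=t^{1/2+o(1)}$ for all $i$, and
$$\lim_{t\to\infty}J(\theta_t)\ge1-\frac{\lfloor nf(\delta)\rfloor}{n}\ge\frac{1+\sqrt{1-\delta^2}}2 .$$

The bound does not involve $\gamma$ or $K$. With Theorem 1(a), it gives the exact minimax accuracy of full-batch variance-based rules over instances with $D\le1$.

For $b=1$, entropy normalization solves every prompt when $n<1/f(\delta)$, and no bounded monotone rule can guarantee this when $n>1/f(\delta)$. Taking $n=\lfloor1/f(\delta)\rfloor+1$ shows that the minimax error of such rules, over all $n$, lies between $f(\delta)/(1+f(\delta))$ and $f(\delta)$.

**The exact guarantee of GRPO and REINFORCE.**

**Theorem 3** (Power normalization). Let $h(V)=V^\alpha$ with $0\le\alpha<1$, and put
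$$\mathsf A=\frac{\gamma^2(1-\delta^2)}{\gamma^2(1-\delta^2)+D^2\delta^2}.$$

(a) Under Assumptions 1–2 and (2), almost surely every prompt is solved or lost, and $\lim_tJ(\theta_t)\ge\mathsf A$.

(b) Let $\delta,\varepsilon\in(0,1)$, $0<\gamma\le D$ and $\eta>0$. There is an instance satisfying Assumptions 1–2 such that, for every $b$, with probability at least $1-\varepsilon$,
$$\sup_tJ(\theta_t)\le\mathsf A+\varepsilon .$$
All its cross-prompt cosines are at most $\varepsilon$ in absolute value.

Thus standard-deviation normalization leaves the worst-case final accuracy unchanged. For $\gamma=D$, the worst-case error is $\delta^2$, about four times the optimum when $\delta$ is small. For any fixed $\delta>0$, it tends to one as $\gamma/D\to0$.

**The entropy tail is necessary.**

**Theorem 4** (Other normalizers). Suppose $w$ is nonincreasing in $|z|$, and $\lim_{z\to\infty}w(2z)/w(z)$ exists and differs from $1/2$. For all $\delta,\varepsilon\in(0,1)$, there are features satisfying Assumptions 1–2 with the following property. For every $\eta>0$ there is a $\theta_0$ such that, for every $b$, with probability at least $1-\varepsilon$,
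$$\sup_tJ(\theta_t)\le\varepsilon .$$

The theorem covers $h=V^\alpha$ for $0\le\alpha\le1$, $h=\sqrt V+\epsilon_0$, and $h=V\log^q(1/V)$ for $q>0$, $q\neq1$. If the limit equals $1/2$, monotonicity gives $w(z)=z^{-1+o(1)}$. Equivalently, $h(V)=V(\log1/V)^{1+o(1)}$ as $V\to0$.

**Proof sketch.** The expected update is proportional to $g=\sum_iv_i$, where $v_i=w(\ell_i)\nabla\ell_i$. We show that $\theta_t$ aligns with $g$ along a subsequence. The Kantorovich inequality then limits how much of $\sum_i|\theta^\top v_i|$ can cancel in $\theta^\top g$.

For entropy normalization, $w(z)\sim1/|z|$, so $\theta^\top v_i\to\pm1$. Every prompt contributes the same amount whatever its margin, and the inequality becomes a count of lost prompts. The main difficulty is to show that the signs stabilize, since the potential being ascended is unbounded. The lower bounds use Gram matrices that are extremal or nearly extremal for the same inequality. Complete proofs are in Appendices C–E.

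## 4 Implications for empirical studies

We ran no experiments. Table 1 evaluates the formulas above.

| $\delta$ | Entropy, any margin | GRPO or REINFORCE, $\gamma/D=1$ | GRPO or REINFORCE, $\gamma/D=0.1$ |
|---|---|---|---|
| 0.1 | 0.25% | 1% | 50.3% |
| 0.3 | 2.3% | 9% | 90.8% |
| 0.5 | 6.7% | 25% | 97.1% |

*Table 1: Worst-case final error for full-batch training, over all $n$.*

Pairwise cosines cannot certify a good final accuracy. In Theorem 3(b) they are arbitrarily small, while $\mathsf A$ can be arbitrarily close to zero even for $\gamma=D$. An empirical check should estimate the spectral quantity $\delta$ instead.

## 5 Conclusion

In the exact-gradient model, variance-based step sizes face a sharp accuracy limit on nearly orthogonal prompts. Entropy normalization attains it, and GRPO does not.

These are worst-case, asymptotic statements about training accuracy. They do not say that entropy normalization wins on every instance. Except in Theorem 1(a), the hard instances start some prompts at low success probability; under exact orthogonality, Theorems 2 and 3 show that this would be harmless. We assume exact success probabilities and make no claim about estimates from finitely many rollouts. For $b=1$, the factor $1+f(\delta)$ between our two bounds remains open.

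## A Related works

**Theory of GRPO normalization.** The curvature bound and the model come from [3]. Its extended version removes orthogonality for REINFORCE and for an importance-sampling variant of GRPO, but its guarantees concern stationarity. The view of a normalizer as gradient ascent on a transformed success probability is taken from [2].

**Interference and lost prompts.** Interference between tasks is studied in [10, 1]. The closest work is He et al. [4]. For finite groups of rollouts, they compute the fraction lost through sampling noise in an equal-angle family whose pairwise interference vanishes. They also give a sharp threshold on the common margin for solving *all* prompts, which applies to exact mean updates too. Under Assumption 2, that normalized margin is at most $\sqrt{(1+\delta)/n}$, so their guarantee does not apply for large $n$. We determine the worst-case fraction lost over all nearly orthogonal instances, and optimize it over the rule.

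**Asymmetric weights.** Heckel et al. [5] observe that weights symmetric in $p\leftrightarrow1-p$ can saturate at lower accuracy. Their theory concerns the time needed to reach a target. Theorem 1 gives a limit on the accuracy itself. Symmetry is essential here: dividing by $p$ ascends the concave objective $\sum_i\log J_i$, which is logistic regression on separable data [2, 12].

**Implicit bias.** The dependence of the limiting direction on the tail of a convex loss is studied in [12, 6]. Finding a subsequence on which the iterate aligns with the gradient is an idea of Lyu and Li [8], who start from a classifier that already fits the data. Here some prompts may remain wrong forever. The scale invariance of logarithmic objectives is familiar from Nash bargaining and its use in multi-task learning [9].

## B Extra Notations and Update Formulae

Let $P_i$ be the orthogonal projection onto $E_i$. We have
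$$\ell_i(\theta)=-\log\sum_{j\ne j^*(i)}e^{-u_{ij}^\top\theta},\qquad \nabla J_i=V_i\nabla\ell_i .$$
For a normalizer with weight $w$, define $F(z)=\int_0^zw$ and
$$w_i=w(\ell_i),\quad v_i=w_i\nabla\ell_i,\quad \Phi=\sum_iF(\ell_i),\quad g=\nabla\Phi=\sum_iv_i,\quad W^2=\sum_i\|v_i\|^2 .$$
A subscript $t$ denotes evaluation at $\theta_t$, and $\mathbb E_t$ conditions on the past. With $\bar\eta=\eta/n$ and $d_t=\theta_{t+1}-\theta_t=\frac\eta b\sum_{i\in B_t}v_i$,
$$\mathbb E_td_t=\bar\eta g_t,\qquad\|d_t\|\le\eta W_t,\qquad\mathbb E_t\|d_t\|^2\le\eta\bar\eta W_t^2 .\tag{3}$$
The last bound is Jensen's inequality.

Constants $C$ may depend on the instance and the algorithm. In almost-sure asymptotics they may also depend on the sample path. The relation $\asymp$ means equality up to positive constant factors.

We use three standard facts.

- A nonnegative supermartingale starting at one ever exceeds $e^x$ with probability at most $e^{-x}$ (Ville's inequality).
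- A martingale converges almost surely on the event that its conditional variances are summable.
- A martingale with bounded increments is almost surely $o(t)$.

## C Analysis of the Weights and the Local Smoothness

**Lemma 1** (Weights). The weights of Theorems 2 and 3 are positive, even, nonincreasing in $|z|$, and satisfy $|w'|\le w$. For entropy normalization, $|z|w(z)\le1$ and $|z|w(z)\to1$ as $|z|\to\infty$. For power normalization, with $\beta=1-\alpha$,
$$\tfrac14e^{-\beta|z|}\le w(z)\le e^{-\beta|z|},\qquad e^{\beta|z|}w(z)\to1 .$$

*Proof.* Put $p=1/(1+e^{-z})$. The claims for $w=V^\beta$ follow from $V=e^{-|z|}/(1+e^{-|z|})^2$ and $(\log V)'=1-2p$.

For entropy normalization, $H/V=\psi(p)+\psi(1-p)$, where
$$\psi(p)=\frac{-\log p}{1-p}=\sum_{k\ge0}\frac{(1-p)^k}{k+1}$$
is convex. Thus $H/V$ is convex and symmetric in $p$, so it is nondecreasing in $|z|$.

For $z\ge0$, we have $H=-\log p+z(1-p)$. This gives $H\ge zV$ and $H/V=z+1+o(1)$. Finally, $(\log w)'=zw-(2p-1)$ is a difference of two numbers in $[0,1]$. ∎

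**Lemma 2** (Geometry). Under Assumptions 1–2:

(a) $\nabla\ell_i\in E_i$, $\gamma\le\|\nabla\ell_i\|\le D$, and $0\le\theta^\top\nabla\ell_i-\ell_i\le\log K$.

(b) $\sum_iP_i\preceq(1+\delta)I$. For any $v_i\in E_i$ with sum $g$,
$$c_\delta\Big(\sum_i\|P_ig\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2}\le\|g\|^2 .\tag{4}$$

*Proof.* (a) The numbers $q_j=\exp(\ell_i-u_{ij}^\top\theta)$ form a probability vector, and $\nabla\ell_i=\sum_jq_ju_{ij}$. The difference $\theta^\top\nabla\ell_i-\ell_i$ is the entropy of $q$.

(b) Define $\mathcal Tv=\sum_iv_i$ on $\bigoplus_iE_i$, and let $G=\mathcal T^\top\mathcal T$. Then $\|G-I\|\le\delta$, $\mathcal T\mathcal T^\top=\sum_iP_i$, and $Gv=(P_ig)_i$. This gives the first claim. Expanding $\|Gv-v\|^2\le\delta^2\|v\|^2$ gives
$$\|Gv\|^2+c_\delta^2\|v\|^2\le2\|g\|^2 .$$
The arithmetic–geometric mean inequality yields (4), which is the Kantorovich inequality [7]. ∎

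In particular, $\|g\|\asymp W\asymp\max_iw_i$, and $W$ is bounded.

**Lemma 3** (Smoothness and drift). For the weights of Lemma 1,
$$\|\nabla^2\Phi\|\le(1+\delta)D^2\max_iw_i .$$
For any displacement $d=O(W(\theta))$,
$$\Phi(\theta+d)-\Phi(\theta)=g^\top d+O(W^3),\tag{5}$$
and each of $F(\ell_i)$ and $w_i$ changes by $O(W^2)$. Under (2), there is $c_0>0$ such that
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge c_0W_t^2 .\tag{6}$$

*Proof.* We have $\nabla^2\ell_i=-\operatorname{Cov}_q(u_{ij})$ and $|w'|\le w$. Hence, for any vector $y$,
$$|y^\top\nabla^2(F\circ\ell_i)\,y|\le w_i\Big[(\mathbb E_q\,u_{ij}^\top y)^2+\operatorname{Var}_q(u_{ij}^\top y)\Big]\le w_iD^2\|P_iy\|^2 .$$
Summing over $i$ and using Lemma 2(b) gives the Hessian bound.

Along a displacement $d$, each logit moves by at most $D\|d\|$. Each $w_i$ therefore changes by a factor at most $e^{D\|d\|}$. This proves (5) and the two $O(W^2)$ bounds.

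Finally, (3) and the global Hessian bound give
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\bar\eta\Big[(1-\delta)-\tfrac12\eta(1+\delta)w(0)D^2\Big]W_t^2 .$$
The bracket is positive by (2). ∎

## D Convergence Analysis of the Main Results

### D.1 Proof of Theorem 2

**Step 1: A priori bounds.** By Lemmas 1 and 2(a), each $\theta^\top v_i=w_i(\ell_i+O(1))$ is uniformly bounded. So the increments of $\|\theta_t\|^2$ are bounded. Also $w(z)\asymp1/(1+|z|)$ and $F(z)=(1+o(1))\operatorname{sign}(z)\log|z|$. For $t\ge2$, it follows that
$$|\ell_i(\theta_t)|\le C\sqrt t,\qquad\Phi_t\le C\log t,\qquad\|g_t\|^2\ge\frac1{Ct}.\tag{7}$$

Let $Y_t=\Phi_t-\frac{c_0}2\sum_{s<t}W_s^2$. Its increments have conditional mean at least $c_0W_t^2/2$ and absolute value at most $CW_t^2$. Since $W_t$ is bounded, the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ shows that $e^{-\lambda Y_t}$ is a supermartingale for some constant $\lambda>0$. For every bounded stopping time $\tau$,
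$$\Pr\Big[\inf_{t\ge\tau}(Y_t-Y_\tau)<-x\Big]\le e^{-\lambda x}.\tag{8}$$
Taking $\tau=0$ shows that $Y_t$ is almost surely bounded below. By (7), $\sum_{s<t}W_s^2=O(\log t)$ almost surely.

**Step 2: The signs stabilize.** Let $\tau_k$ be the first $t\in[2^k,2^{k+1})$ with $W_t^2\le k^22^{-k}$, and set $\tau_k=2^{k+1}$ if there is none. By Step 1, such a time exists for all large $k$. At that time,
$$\frac{2^{k/2}}{Ck}\le|\ell_i|\le C2^{k/2}\qquad\text{for every }i.$$
Let $\sigma_{i,k}$ be the sign of $\ell_i(\theta_{\tau_k})$, and let $N_k=\sum_i\sigma_{i,k}$. Then
$$F(\ell_i(\theta_{\tau_k}))=\sigma_{i,k}\frac{k\log2}2+o(k).\tag{9}$$

Apply (8) at $\tau_k$ with $x=\sqrt k$. By the Borel–Cantelli lemma, almost surely for all large $k$,
$$(N_{k+1}-N_k)\frac{k\log2}2+o(k)=\Phi_{\tau_{k+1}}-\Phi_{\tau_k}\ge\frac{c_0}2\sum_{\tau_k\le s<\tau_{k+1}}W_s^2-\sqrt k .$$
The bounded integers $N_k$ are thus eventually nondecreasing, and so eventually equal to a constant $N$. The same inequality then shows that the sum on the right is $o(k)$.

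By Lemma 3, each $F(\ell_i)$ therefore varies by only $o(k)$ on $[\tau_k,\tau_{k+1}]$. Together with (9), this gives fixed signs $\sigma_i$ such that
$$\ell_i(\theta_t)=\sigma_it^{1/2+o(1)},\qquad N=\sum_i\sigma_i .$$
Every prompt is thus solved or lost.

**Step 3: Alignment.** We now have $W_t=t^{-1/2+o(1)}$. By (5),
$$\Phi_{t+1}-\Phi_t=\bar\eta\|g_t\|^2+g_t^\top(d_t-\bar\eta g_t)+O(W_t^3).$$
The last terms are summable. The middle terms are martingale differences with summable conditional variances $O(W_t^4)$. Hence
$$\bar\eta\sum_{s<t}\|g_s\|^2=\Big(\frac N2+o(1)\Big)\log t .$$
It follows from (7) that $N>0$. It also follows that
$$\liminf_t\ \bar\eta\,t\|g_t\|^2\le N/2.\tag{10}$$

Next, $\theta_t^\top v_i\to\sigma_i$, so $\theta_t^\top g_t\to N$. Moreover,
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=2\bar\eta\,\theta_t^\top g_t+2\theta_t^\top(d_t-\bar\eta g_t)+O(W_t^2).$$
The middle term is a bounded martingale difference. Therefore $\|\theta_t\|^2=(2\bar\eta N+o(1))t$.

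By (10), there is a subsequence on which $\|\theta_t\|\|g_t\|\le N+o(1)$. Since $\theta_t^\top g_t\to N$, on this subsequence
$$\|\theta_t\|\|g_t\|\to N,\qquad\theta_t=\frac{\|\theta_t\|}{\|g_t\|}\,g_t+o(\|\theta_t\|).$$

**Step 4: Counting.** Cauchy–Schwarz and (4) give $\sum_i|g^\top v_i|\le\|g\|^2/c_\delta$. Along the subsequence,
$$n+o(1)=\sum_i|\theta_t^\top v_i|\le\frac{\|\theta_t\|\|g_t\|}{c_\delta}+o(\|\theta_t\|W_t)=\frac N{c_\delta}+o(1).$$
The number of lost prompts is the integer $(n-N)/2$, which is therefore at most $nf(\delta)$. ∎

### D.2 Proof of Theorem 3(a)

Let $\beta=1-\alpha$.

**Step 1: Removing the noise.** Here $w$ is integrable, so $\Phi$ is bounded. By (6), $\sum_t\mathbb EW_t^2<\infty$. Hence $W_t\to0$ almost surely, and the martingale $\mathcal M_t=\sum_{s<t}(d_s-\bar\eta g_s)$ converges almost surely.

Fix such a path, and put $\tilde\theta_t=\theta_t+\mathcal M_\infty-\mathcal M_t$. Then $\tilde\theta_t-\theta_t\to0$ and $\tilde\theta_{t+1}-\tilde\theta_t=\bar\eta g(\theta_t)$. By the Hessian bound in Lemma 3,
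$$\tilde\theta_{t+1}-\tilde\theta_t=\bar\eta g(\tilde\theta_t)+o(W(\tilde\theta_t)).\tag{11}$$
The logits of the two sequences differ by $o(1)$. We work with $\tilde\theta_t$ and drop the tilde.

Since $W_t\to0$, every $|\ell_i|$ tends to infinity while the steps tend to zero. Each logit therefore has an eventual sign $\sigma_i$. Let $S$ and $U$ be the sets of solved and lost prompts.

**Step 2: The scale of the logits.** Put $\Psi_t=\lim_s\Phi_s-\Phi_t$. For large $t$,
$$\Psi_t=\sum_i\sigma_i\int_{|\ell_i|}^\infty w=\frac1\beta\sum_i\sigma_iw_i+o(W_t).\tag{12}$$
By (5) and (11),
$$\Psi_t-\Psi_{t+1}=(\bar\eta+o(1))\|g_t\|^2\asymp W_t^2 .\tag{13}$$
Each $w_i$ tends to zero and changes by $O(W_t^2)$ per step. Summing (13) from $t$ to infinity thus gives $w_i\le C\Psi_t$. With (12), this gives $\Psi_t\asymp W_t$.

Now (13) yields $1/\Psi_{t+1}-1/\Psi_t\asymp1$. Hence
$$\Psi_t\asymp W_t\asymp1/t,\qquad\|\theta_t\|=O(\log t).$$
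Let $z_t=(\log t)/\beta$. Then $|\ell_i|\ge z_t-O(1)$ and $w_i\le t^{-1}e^{-\beta(|\ell_i|-z_t)}$. So $w_i(|\ell_i|-z_t)=O(1/t)$. By Lemma 2(a) and (12),
$$\theta_t^\top v_i=\sigma_iz_tw_i+O(1/t),\qquad\theta_t^\top g_t=(1+o(1))\Psi_t\log t .\tag{14}$$

**Step 3: Alignment.** Put $L_t=\log(1/\Psi_t)=\log t+O(1)$. Equations (11), (13) and (14) give
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=(2\bar\eta+o(1))\Psi_t\log t,$$
$$L_{t+1}^2-L_t^2=(2\bar\eta+o(1))\frac{\|g_t\|^2}{\Psi_t}\log t .$$
By the Stolz–Cesàro theorem,
$$\limsup_t\frac{\|\theta_t\|^2}{\log^2t}\le\limsup_t\frac{\Psi_t^2}{\|g_t\|^2}\in(0,\infty).$$
Take a subsequence attaining the limit superior on the right. By (14), the cosine between $\theta_t$ and $g_t$ tends to one along it.

**Step 4: Counting.** Put $\lambda_t=\|\theta_t\|/(z_t\|g_t\|)=O(t)$. On a further subsequence,
$$\lambda_tv_i\to v_i^*\in E_i,\qquad\theta_t/z_t\to g^*=\sum_iv_i^* .$$
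Since $D\|P_i\theta_t\|\ge|\theta_t^\top\nabla\ell_i|\ge z_t-O(1)$, we have $\|P_ig^*\|\ge1/D$ for every $i$. In particular, $g^*\ne0$.

By (14), $g^{*\top}v_i^*=\sigma_i\lim\lambda_tw_i$. This is nonpositive for $i\in U$. For $i\in S$ it lies in $[0,\|v_i^*\|/\gamma]$, because $\|v_i\|\ge\gamma w_i$. We may therefore write, for $i\in S$,
$$g^{*\top}v_i^*=y_i\|v_i^*\|,\qquad0\le y_i\le\min\{1/\gamma,\|P_ig^*\|\}.$$
It follows that $\|g^*\|^2\le\|y\|(\sum_i\|v_i^*\|^2)^{1/2}$. Combining this with (4),
$$\|y\|^2\ge c_\delta^2\sum_i\|P_ig^*\|^2\ge c_\delta^2\Big(\|y\|^2+\frac{|U|}{D^2}\Big).$$
Hence $c_\delta^2|U|/D^2\le\delta^2\|y\|^2\le\delta^2|S|/\gamma^2$. This is equivalent to $|S|/n\ge\mathsf A$. ∎

## E Lower Bound Constructions

Each prompt has two answers: the correct one with feature $u_i$, and a wrong one with feature $0$. Thus $\ell_i=u_i^\top\theta$. We specify the norms $\|u_i\|$ and the matrix $\Gamma$ of cosines.

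Any symmetric $\Gamma$ with unit diagonal and $\|\Gamma-I\|\le\delta$ is realized by linearly independent vectors, and these satisfy Assumption 2. Any initial logits can then be prescribed. A prompt with logit at most $-Z$ has success probability at most $e^{-Z}$.

### E.1 Auxiliary lemma

Put $\omega_{t,i}=\eta_{t,i}V_i(\theta_t)$. Define the accumulated updates and their compensators by
$$a_i(t)=\frac1b\sum_{s<t}\mathbf 1\{i\in B_s\}\,\omega_{s,i},\qquad A_i(t)=\frac1n\sum_{s<t}\omega_{s,i}.$$
Then $\theta_t=\theta_0+\sum_ia_i(t)u_i$.

**Lemma 4** (Concentration and synchronization). Consider a monotone rule with bound $M$, and let $\xi,\varepsilon\in(0,1)$. There is $L\ge M$, depending only on $n,M,\xi,\varepsilon$, such that the following hold with probability at least $1-\varepsilon$.

(a) For all $i$ and $t$, $|a_i(t)-A_i(t)|\le\xi A_i(t)+L$.

(b) Let $S$ be a set of prompts on which, at all times, $\ell_i-\ell_j$ equals a fixed positive multiple of $a_i-a_j$. Suppose $\ell_i(\theta_s)\ge0$ for all $i\in S$ and $s<t$. Put $A=\max_{i\in S}A_i(t)$ and $\mathcal E=\xi A+L$. Then $|a_i(t)-A|\le6\mathcal E$ for all $i\in S$.

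*Proof.* (a) An increment $X$ of $a_i$ lies in $[0,M]$, and its conditional mean is the corresponding increment of $A_i$. For $\lambda=\xi/M$, we have $e^{\pm\lambda X}\le1+\lambda(\pm1+\xi)X$. So both processes
$$\exp\big(\lambda(\pm(a_i-A_i)-\xi A_i)\big)$$
are supermartingales. By Ville's inequality, it suffices to choose $L\ge M$ with $2ne^{-\xi L/M}\le\varepsilon$.

(b) Work on the event in (a), and fix $i,j\in S$. Let $r\le t$ be the last time at which $a_i(r)\le a_j(r)$. Suppose $r<t$. For $r<s<t$ we have $\ell_i>\ell_j\ge0$, and so $\omega_{s,i}\le\omega_{s,j}$ by monotonicity. Thus $A_i$ grows no more than $A_j$ between times $r+1$ and $t$.

Applying (a) to both prompts at both times gives
$$a_i(t)-a_j(t)\le a_i(r+1)-a_j(r+1)+4\mathcal E\le M+4\mathcal E\le5\mathcal E .$$
This bound is trivial when $r=t$. By symmetry, $|a_i(t)-a_j(t)|\le5\mathcal E$. Choose $j$ with $A_j(t)=A$ and apply (a) once more. ∎

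In E.3–E.5 we work on the event of Lemma 4. Since $L$ does not depend on $\theta_0$, we may choose $\theta_0$ after $L$.

### E.2 Proof of Theorem 1(a)

Let $m=\lfloor nf(\delta)\rfloor$ and $k=n-m>m$. Divide the prompts into sets $S$ and $U$ of sizes $k$ and $m$. Use unit vectors, with cosine $-2/n$ between the sets and $0$ within each set. Then
$$\|\Gamma-I\|=2\sqrt{\frac mn\Big(1-\frac mn\Big)}\le\delta .$$
Let $\sigma$ equal $1$ on $S$ and $-1$ on $U$. Direct calculation gives $\Gamma\mathbf 1=\frac{k-m}n\sigma$.

The logit vector starts at zero. If it is a multiple of $\sigma$, all variances are equal, and hence all $\omega_{t,i}$ are equal. The update then adds a multiple of $\Gamma\mathbf 1$, so the logit vector remains a multiple of $\sigma$.

At every time, the success probabilities are therefore $p$ on $S$ and $1-p$ on $U$, for some $p$. The accuracy is $(kp+m(1-p))/n\le k/n$. ∎

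### E.3 Proof of Theorem 1(b)

Index the prompts by $0,1,\dots,m$, where $m=n-1$, and let $S=[m]$. Use unit vectors. Prompt $0$ has cosine $-\mu$ with every other prompt, where $\mu=\delta/\sqrt m$. All other cosines vanish, so $\|\Gamma-I\|=\delta$.

Since $1/n<f(\delta)<1/2$, we have $m/n^2<\delta^2/4$. Equivalently, $\mu n>2$.

Write $x_i=\ell_i$ for $i\in S$ and $y=-\ell_0$, with initial values $x^0$ and $y^0$. Then
$$x_i=x^0+a_i-\mu a_0,\qquad y=y^0+\mu\sum_{i\in S}a_i-a_0 .$$
Choose $\xi>0$ with $7\xi\le1-\mu$ and $7n\xi\le\mu n-2$. Let $L$ be as in Lemma 4, and set
$$Z=\log(1/\varepsilon),\qquad x^0=7L,\qquad y^0=x^0+7nL+Z .$$

We prove by induction that $x_i\ge0$ and $y\ge x_i+Z$ for all $i\in S$. Suppose this holds before time $t$. Monotonicity gives $A_0(t)\le A$, so $a_0\le A+\mathcal E$. By Lemma 4(b), at time $t$,
$$x_i\ge x^0+(1-\mu)A-7\mathcal E\ge0,$$
$$y-x_i\ge y^0-x^0+(\mu n-2)A-7n\mathcal E\ge Z .$$
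This completes the induction. Thus $y\ge Z$ and $J_0\le\varepsilon$ at all times. ∎

### E.4 Proof of Theorem 3(b)

**The features.** Choose $\delta'\in(0,\delta)$ and put $c'=\sqrt{1-\delta'^2}$. Take sets $S$ and $U$ of sizes $k$ and $m$, with
$$\frac mk<\frac{D^2\delta'^2}{\gamma^2c'^2}.\tag{15}$$
Choosing $\delta'$ close to $\delta$ and $m/k$ close to this bound ensures $k/(k+m)\le\mathsf A+\varepsilon/2$. Keep the ratio fixed and take $k,m$ large.

The norms are $\gamma$ on $S$ and $D$ on $U$. The off-diagonal cosines are $-\delta'^2/k$ within $S$, $\delta'^2/m$ within $U$, and $-\delta'c'/\sqrt{km}$ between the sets. For large $k,m$, all are at most $\varepsilon$ in absolute value.

Up to a diagonal matrix of norm at most $1/\min(k,m)$, the matrix $\Gamma-I$ acts as
$$\begin{pmatrix}-\delta'^2&-\delta'c'\\-\delta'c'&\delta'^2\end{pmatrix}$$
on the normalized indicators of $S$ and $U$, and as zero on their orthogonal complement. The displayed matrix has eigenvalues $\pm\delta'$. Hence $\|\Gamma-I\|\le\delta$ for large $k,m$.

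Put
$$\chi=\gamma^2\Big(c'^2+\frac{\delta'^2}k\Big),\qquad\chi'=\gamma D\delta'c'\sqrt{\frac km}.$$
By (15), $\nu=(\chi'-\chi)/2$ is positive for large $k$. Now fix $k$ and $m$.

**The dynamics.** Write $x_i=\ell_i$ on $S$ and $y_j=-\ell_j$ on $U$, with common initial values $x^0$ and $y^0$. Let $\bar a$ be the mean of $a_i$ over $S$. Then
$$x_i=x^0+\gamma^2\Big[\Big(1+\frac{\delta'^2}k\Big)a_i-\delta'^2\bar a\Big]-R,\qquad y_j=y^0+\chi'\bar a-R_j .$$
Here $R$ and $R_j$ are the contributions of updates on $U$. They lie in $[0,\,nD^2\max_{l\in U}a_l]$, and $R$ does not depend on $i$. Whenever Lemma 4(b) applies, with $C_1=18\gamma^2+6\chi'$,
$$|x_i-x^0-\chi A+R|\le C_1\mathcal E,\qquad|y_j-y^0-\chi'A+R_j|\le C_1\mathcal E .\tag{16}$$

Choose $\xi\in(0,1)$ with $C_1\xi\le\min(\chi,\nu/2)$. Let $M=\eta w(0)$ and $\beta=1-\alpha$, and take $L$ from Lemma 4. Choose $Z\ge\log(2/\varepsilon)$ such that $4e^{-\beta Z+\beta\nu M}\le\beta\nu$. Set
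$$\bar R=nD^2(2+L),\qquad x^0=\bar R+C_1L,\qquad y^0=x^0+Z+\bar R+2C_1L .$$

We prove by induction that, for all $i\in S$ and $j\in U$,
$$x_i\ge0,\qquad y_j\ge x_i+Z+\nu A .$$
Suppose this holds before time $t$, and fix $i\in S$. By Lemma 1, $\omega_{s,j}\le4e^{-\beta Z-\beta\nu A_i(s)}\omega_{s,i}$ for $s<t$. The increments of $A_i$ are at most $M$, so
$$A_j(t)\le4e^{-\beta Z}\sum_{s<t}e^{-\beta\nu A_i(s)}\big(A_i(s+1)-A_i(s)\big)\le4e^{-\beta Z+\beta\nu M}\int_0^\infty e^{-\beta\nu u}\,du\le1 .$$
Lemma 4(a) gives $a_j(t)\le2+L$, and hence $R,R_j\le\bar R$. By (16),
$$x_i\ge x^0-\bar R-C_1L+(\chi-C_1\xi)A\ge0,$$
$$y_j-x_i\ge y^0-x^0-\bar R-2C_1L+(2\nu-2C_1\xi)A\ge Z+\nu A .$$
This completes the induction. At all times, $J\le k/(k+m)+e^{-Z}\le\mathsf A+\varepsilon$. ∎

### E.5 Proof of Theorem 4

Choose $m$ with $1/(m+1)\le\varepsilon/2$, and put $\mu=\delta/\sqrt m$. Let $\Lambda=\lim_{z\to\infty}w(2z)/w(z)$.

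If $\Lambda<1/2$ and $\rho=2^k$, then $\rho w(\rho z)/w(z)\to(2\Lambda)^k$. If $\Lambda>1/2$ and $\rho=2^{-k}$, the limit is $(2\Lambda)^{-k}$. Taking $k$ large, we find $\rho,z_0>0$ such that
$$\rho\,w(\rho z)\le\frac{\mu^2}{12}\,w(z)\quad\text{for all }z\ge z_0,\qquad e^{-\rho z_0}\le\frac\varepsilon2 .\tag{17}$$

Use the cosine matrix of E.3. Give prompt $0$ norm $r=\mu/(2\rho)$, and give the other $m$ prompts norm one. This time write $x=\ell_0$ and $y_j=-\ell_j$ for $j\in[m]$. Then
$$x=x^0+r^2a_0-r\mu\sum_{j=1}^ma_j,\qquad y_j=y^0+r\mu a_0-a_j .$$
Take $L$ from Lemma 4 with $\xi=1/2$ and $M=\eta w(0)$. Set
$$L'=(1+r\mu/2)L,\qquad x^0=z_0+r\mu mL',\qquad y^0=\rho x^0+L' .$$

We prove by induction that $x\ge z_0$ and $y_j\ge\rho x$ for all $j\in[m]$. Suppose this holds before time $t$. Monotonicity and (17) give $A_j(t)\le(r\mu/6)A_0(t)$. By Lemma 4(a), $a_j\le\frac32A_j+L$ and $A_0\le2(a_0+L)$. Hence
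$$a_j\le\frac{r\mu}2a_0+L' .$$
Using $m\mu^2=\delta^2$ and $\rho r^2=r\mu/2$, we obtain
$$x\ge x^0+r^2\Big(1-\frac{\delta^2}2\Big)a_0-r\mu mL'\ge z_0,$$
$$y_j-\rho x\ge y^0-\rho x^0+\frac{r\mu}2a_0-a_j\ge0 .$$
This completes the induction. At all times, $J\le\frac1{m+1}+e^{-\rho z_0}\le\varepsilon$. ∎
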